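# Computing the average policy without a model in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many reinforcement-learning algorithms only guarantee that the policies they played are good on average. A single Markov policy, the *average policy*, has exactly this average value, but it is defined through the unknown transitions. We determine how accurately it can be recovered from the episodes already played. Consider any agent with average regret $\rho$ over $T$ episodes, in an environment with $S$ states and horizon $H$. We show that normalizing its visit counts gives a policy whose value matches that of the average policy up to $\widetilde O(\sqrt{\rho H^2S/T}+H^2S/T)$, with high probability and for any number of actions. Hence every regret bound yields a guarantee for one Markov policy, without extra episodes, rewards, or a model. If the agent's policies are fixed in advance, the first term drops to $\sqrt{\rho H/T}$. Both rates are minimax optimal up to logarithms, and a single adaptive change of policy already forces the slower one. With linear action values, logistic regression on the agent's own actions gives a similar conversion, even though the agent's policies may lie outside the fitted class.

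## 1 Introduction

In episodic reinforcement learning, a learning agent plays policies $\pi^1,\dots,\pi^T$, and a regret bound controls the average of their values. Often we would rather have one good policy, as in *best-policy identification* (BPI). There is a canonical candidate. The average policy $\bar\pi^T$ is the Markov policy whose state-action distribution is the average of those of $\pi^1,\dots,\pi^T$ (Derman and Strauch, 1966). Its suboptimality equals the average regret $\rho_T$.

Ménard et al. (2020, Section 4) observe that recommending $\bar\pi^T$ would turn a regret minimizer into a minimax-optimal BPI algorithm. They set this route aside because $\bar\pi^T$ depends on the transition kernel, and they design a dedicated algorithm instead. We ask *how well the average policy can be computed from the agent's own trajectories.*

**From regret to one policy.** The usual conversion recommends one of the played policies at random (Jin et al., 2018). With probability $1-\delta$, it only guarantees suboptimality $\rho_T/\delta$. One can improve the dependence on $\delta$ by evaluating several candidates on fresh episodes (see Kaufmann et al., 2021), but this needs further interaction and a single observed objective. One can also keep the whole mixture, which is not Markov and requires storing the played policies. The minimax rate of BPI itself is known (Ménard et al., 2020; Domingues et al., 2021; Zhang et al., 2024). Our interest is in a conversion that applies to every agent and preserves whatever average guarantee it has.

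**Behavior cloning.** The natural estimate of $\bar\pi^T$ plays each action with its empirical frequency. This rule is familiar in bandits (Bubeck et al., 2009) and in fictitious self-play (Heinrich et al., 2015). Its finite-sample analyses in Markov decision processes (MDPs) assume independent episodes from one Markov policy.

- Rajaraman et al. (2020) bound its mean loss by $\widetilde O(H^2S/T)$, and give a high-probability bound for deterministic experts.
- For stochastic experts, the high-probability bound of Foster et al. (2024) specializes to $\widetilde O(\sqrt{H^3SA/T})$ with $A$ actions.
- Simão et al. (2020) state a bound of order $\sqrt{SA/T}$ for discounted problems.

A learning agent satisfies neither assumption. Its episodes are dependent. Moreover, a mixture shares its state-action distribution with $\bar\pi^T$ but generally not its law of trajectories (Laroche and Tachet des Combes, 2023), so the fitted model is misspecified.

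**Contributions.**

- *Adaptive agents.* For every agent, normalized counts recover the value of $\bar\pi^T$ up to $\widetilde O(\sqrt{\rho_TH^2S/T}+H^2S/T)$, simultaneously for all $T$ (Theorem 1).
- *Oblivious agents.* For policies fixed in advance, even non-Markov ones, the error is $\widetilde O(\sqrt{\rho_TH/T}+H^2S/T)$ (Theorem 2). Already for one stochastic Markov expert, this removes a factor $\sqrt{HSA}$ from the leading term of the high-probability bound above.
- *Lower bounds.* Both rates are optimal (Theorem 3). At high accuracy, adaptivity multiplies the number of episodes needed by $HS$.
- *Linear features.* If action values are linear in $d$ features, logistic regression loses at most $\widetilde O(\sqrt{\rho H^3d/T}+H^3d/T)$ against any agent with $\rho_T\le\rho$ (Theorem 4).

| Rule | Source of the data | Upper bound | Lower bound |
|---|---|---|---|
| Random played policy (Jin et al., 2018) | any agent | $\rho/\delta$ | |
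| Counts (Rajaraman et al., 2020) | one Markov policy | $H^2S/T$ (mean) | $H^2S/T$ |
| Log-loss cloning (Foster et al., 2024) | one Markov policy | $\sqrt{H^3SA/T}$ | |
| **Counts (this work)** | oblivious agent | $\sqrt{\rho H/T}+H^2S/T$ | matching |
| **Counts (this work)** | any agent | $\sqrt{\rho H^2S/T}+H^2S/T$ | matching |
| SPOIL (Moulin et al., 2025) | i.i.d., linear values | $\sqrt{H^4d/T}$ (mean) | |
| **Logistic regression (this work)** | any agent, linear values | $\sqrt{\rho H^3d/T}+H^3d/T$ | $\sqrt{\rho H^2d/T}+H^2d/T$ |

*Table 1. Loss of value relative to the average policy when $\rho_T\le\rho\le H$. Constants and logarithms are omitted, as in the notation $\widetilde O$. SPOIL is analyzed for discounted problems, where $H$ stands for the effective horizon.*

**Remark 1 (on optimality).** Our lower bounds concern rules that see neither the rewards nor the agent's code, and they allow the agent to know the MDP. A rule tailored to one algorithm may do better. In the linear case, a factor $H$ in the number of episodes remains between our upper and lower bounds.

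## 2 Setting

We work in an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$, and initial state $s_1$. The transitions $p_h(\cdot|s,a)$ and the deterministic rewards $r_h(s,a)\in[0,1]$ may depend on the step $h$.

**Policies and values.** Markov policies may be stochastic. We write $V_h^\pi,Q_h^\pi$ for their value functions and $V_h^\star,Q_h^\star$ for the optimal ones. When another function $c$ replaces the reward, we write $V_h^\pi(s;c)$ and $Q_h^\pi(s,a;c)$. We use the operators
$$p_hf(s,a)=\sum_{s'}p_h(s'|s,a)f(s'),\qquad \pi_hg(s)=\sum_a\pi_h(a|s)g(s,a).$$
Finally, $\operatorname{gap}(\pi)=V_1^\star(s_1)-V_1^\pi(s_1)$ and $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$.

**Agents.** Before episode $t$, the agent chooses a policy $\pi^t$ using the past, private randomness, and any knowledge of the MDP. This policy may depend on the history within the episode, and it generates the trajectory $(s_h^t,a_h^t)_h$. The agent is *oblivious* if the sequence $\pi^1,\dots,\pi^T$ is not random. Its average regret is
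$$\rho_T=\frac1T\sum_{t=1}^T\operatorname{gap}(\pi^t).$$

**Average policy.** Let $n_h^T(s,a)$ count the visits to $(s,a)$ at step $h$ in the first $T$ episodes. The pseudo-count $\bar n_h^T(s,a)$ is the sum over $t\le T$ of the probability that $\pi^t$ makes this visit. Omitting $a$ means summing over it. The average policy is
$$\bar\pi_h^T(a|s)=\bar n_h^T(s,a)/\bar n_h^T(s),$$
with the uniform distribution where the denominator vanishes. By induction on $h$, its state-action distribution is $\bar n_h^T/T$. Therefore $\operatorname{gap}(\bar\pi^T)=\rho_T$.

## 3 Adaptive agents

### 3.1 The count policy

We replace the pseudo-counts by the counts.

> **sampling rule:** arbitrary
>
> **prediction rule:** $\widehat\pi_h^T(a|s)=n_h^T(s,a)/n_h^T(s)$, uniform if $n_h^T(s)=0$

The rule needs only $HSA$ counters. Fix $\delta\in(0,1]$ and let
$$\beta(T,\delta)=\log(2/\delta)+HS\log(T+3).$$
The next lemma says that running $\widehat\pi^T$ reproduces every nonnegative additive statistic of the recorded episodes, including statistics chosen after seeing them.

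**Lemma 1.** *For any agent, the following holds with probability at least $1-\delta$. For all $T\ge1$, all $b>0$, and all functions $c\ge0$ such that $Q_h^{\widehat\pi^T}(s,a;c)\le b$ for every $(h,s,a)$,*
$$\left|\sqrt{V_1^{\widehat\pi^T}(s_1;c)}-\sqrt{\frac1T\sum_{t=1}^T\sum_{h=1}^Hc_h(s_h^t,a_h^t)}\right|\le4.4\sqrt{\frac{b\,\beta(T,\delta)}T}.$$

Taking $c=\Delta$ leads to our main result. Both statements are proved in Appendix B.

**Theorem 1.** *For any MDP and any agent, with probability at least $1-\delta$, for all $T\ge1$,*
$$\left|\sqrt{\operatorname{gap}(\widehat\pi^T)}-\sqrt{\rho_T}\right|\le8\sqrt{\frac{H\beta(T,\delta)}T}.$$
*In particular,*
$$\left|V_1^{\widehat\pi^T}(s_1)-V_1^{\bar\pi^T}(s_1)\right|\le16\sqrt{\frac{\rho_TH\beta(T,\delta)}T}+64\frac{H\beta(T,\delta)}T.$$

**Consequences for BPI.** Suppose an algorithm guarantees $\rho_T\le\varepsilon/4$ with probability $1-\delta$, and $T\ge256H\beta(T,\delta)/\varepsilon$. Then $\widehat\pi^T$ is $\varepsilon$-optimal with probability $1-2\delta$. The second condition asks for $\widetilde O(H^2S/\varepsilon)$ episodes. Up to logarithms, this is below the minimax complexity $H^3SA/\varepsilon^2$ for every $\varepsilon\le H$. The conversion considered by Ménard et al. (2020) can therefore be carried out at every accuracy. Faster guarantees transfer as well: logarithmic regret gives $\operatorname{gap}(\widehat\pi^T)=O(\log(T)/T)$.

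**Several objectives.** The count policy does not use rewards. Replacing $\delta$ by $\delta/N$ makes Theorem 1 hold for $N$ reward functions at once. Thus an algorithm that satisfies constraints on average yields one Markov policy that nearly satisfies them. Selecting a played policy cannot achieve this in general, since all of them may be far from feasible.

### 3.2 Proof sketch

For a family of state functions $f=(f_h)_{h\le H}$, with $f_{H+1}=0$, define
$$M_T(f)=\sum_{t,h}\big[p_hf_{h+1}(s_h^t,a_h^t)-f_{h+1}(s_{h+1}^t)\big],\qquad \Sigma_T(f)=\sum_{t,h}\operatorname{Var}_{p_h}(f_{h+1})(s_h^t,a_h^t).$$
Here and below, sums run over $t\le T$ and $h\le H$. We use two identities. By the definition of $\widehat\pi^T$, every state-action function $g$ satisfies
$$\sum_tg(s_h^t,a_h^t)=\sum_t\widehat\pi_h^Tg(s_h^t).\tag{1}$$
By telescoping,
$$\sum_{t,h}\big[p_hf_{h+1}(s_h^t,a_h^t)-f_h(s_h^t)\big]=M_T(f)-Tf_1(s_1).\tag{2}$$

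Take $b=1$, let $U$ be the value function of $\widehat\pi^T$ for $c$, and let $C$ be the recorded total of $c$. The two identities give $TU_1(s_1)-C=M_T(U)$. The function $U$ depends on all the data, but it has only $HS$ coordinates. We can therefore control $M_T$ uniformly at the price $\beta$, without estimating the $HS^2A$ transition probabilities.

The remaining difficulty is the variance. We need the variances of the values of $\widehat\pi^T$ along trajectories that $\widehat\pi^T$ did not generate, and these may sum to order $H$ in a single episode. However, (1) also applies to *squared* action values. This yields a law of total variance for the dataset as a whole, $\Sigma_T(U)\le4C+16\beta$, and the lemma follows.

## 4 The price of adaptivity

### 4.1 Upper and lower bounds

For oblivious agents, the number of states disappears from the leading term. The proof is in Appendix C.

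**Theorem 2.** *Fix $T$ and let $\ell=\log(5HS(T+3)/\delta)$. For any MDP and any oblivious agent, with probability at least $1-\delta$,*
$$\left|V_1^{\widehat\pi^T}(s_1)-V_1^{\bar\pi^T}(s_1)\right|\le7\sqrt{\frac{\rho_TH\ell}T}+112\frac{H^2S\ell}T.$$
*Moreover,*
$$\left|\mathbb EV_1^{\widehat\pi^T}(s_1)-V_1^{\bar\pi^T}(s_1)\right|\le98\,\frac{H^2S\log(5HST(T+3))}T.$$

One might hope that a better rule extends this rate to all agents. We show that no such rule exists.

**Definition 1.** A *rule* maps $T$ trajectories, without their rewards, to a Markov policy $\widetilde\pi$, possibly at random. Its *risk* at level $\rho$ against a class of agents is the supremum of
$$\mathbb E\Big[\big(V_1^{\bar\pi^T}(s_1)-V_1^{\widetilde\pi}(s_1)\big)_+\Big]$$
over MDPs of size $(S,A,H)$ and agents of the class for which $\rho_T\le\rho$ almost surely.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for $S\ge7$, $H\ge5$, $A\ge2$, even $T$, and $\rho\in[0,H]$.*

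1. *Against oblivious agents, every rule has risk at least $c_0\min\{H,\sqrt{\rho H/T}+H^2S/T\}$.*
2. *Against all agents, every rule has risk at least $c_0\min\{H,\sqrt{\rho H^2S/T}+H^2S/T\}$.*
3. *The risk is at least $c_0\min\{\rho,\sqrt{\rho H^2S/T}\}$ even if the rule is also given $\pi^1,\dots,\pi^T$, these policies are deterministic and Markov, and the agent changes policy only once.*

The proof is in Appendix D. With $\delta=1/T$, Theorems 1 and 2 show that the count policy attains both minimax risks up to logarithms. It does so without knowing $\rho$ or the type of agent. For unrestricted regret, the number of episodes needed for a small risk $\varepsilon$ is
$$\widetilde\Theta\Big(\frac{H^2}{\varepsilon^2}+\frac{H^2S}{\varepsilon}\Big)\ \text{ for oblivious agents},\qquad\widetilde\Theta\Big(\frac{H^3S}{\varepsilon^2}\Big)\ \text{ for all agents}.$$

### 4.2 Proof sketch

For an oblivious agent, $\bar\pi^T$ is not random. We split the error into a centered sum of advantages of $\bar\pi^T$ and a remainder $M_T(D)$, where $D=V^{\widehat\pi^T}-V^{\bar\pi^T}$. The main step shows that $\Sigma_T(D)$ grows only logarithmically with $T$. Applying (2) to $D^2$ is not enough, because it leaves a term that couples $D^2$ with the squared advantages. We apply (2) to $D^2/\psi(V^{\bar\pi^T})$ for a concave function $\psi$, whose curvature pays for that term.

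For the lower bound, two routes lead to the same $\Theta(HS)$ decision points. The correct action probabilities at each point depend on how often each route reaches it. The agent first uses one route. It then switches to the other and chooses its new actions according to the sampling errors of the first phase. We arrange this choice so that the observations have *exactly* the same law as under an oblivious agent, while the correct answer differs.

## 5 Linear features

Suppose now that $S$ is very large and that we know features $\phi_h(s,a)\in\mathbb R^d$ of Euclidean norm at most $1$. A *log-linear* policy has the form $\pi_h^\theta(a|s)\propto\exp\langle\theta_h,\phi_h(s,a)\rangle$.

**Assumption 1.** There is a known $B\ge1$ such that, for every log-linear $\pi$ and every $h$, we have $Q_h^\pi=\langle\phi_h,w_h^\pi\rangle$ for some $\|w_h^\pi\|\le BH$.

Linear MDPs satisfy this with $B=2\sqrt d$ (Jin et al., 2020). We assume nothing about the agent's policies.

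> **prediction rule:** output $\pi^{\widehat\theta}$, where
> $$\widehat\theta_h=\arg\max_{\theta_h\in\mathbb R^d}\ \sum_t\log\pi_h^\theta(a_h^t|s_h^t)-\frac{\|\theta_h\|^2}{4B^2T\log A}.$$

**Theorem 4.** *Fix $T$ and $\gamma\in(0,1]$, and let $\ell_d=\log(2H/\delta)+3d\log(4BT\log(2A))$. Under Assumption 1, for any agent, with probability at least $1-\delta$,*
$$\operatorname{gap}(\pi^{\widehat\theta})\le(1+\gamma)\rho_T+\frac{12H^3\ell_d}{\gamma T}.$$

The proof is in Appendix E. The rule does not depend on $\gamma$, and optimizing $\gamma$ gives the rate in Table 1. Any run of any agent can thus be compressed into $Hd$ numbers by solving $H$ convex problems.

**Why does a misspecified likelihood work?** We use it only through its stationarity condition, which is an approximate form of (1) for linear $g$. Matching action values on the demonstrations is the principle behind the methods of Swamy et al. (2021) and Moulin et al. (2025). The latter work in the discounted version of Assumption 1 and need order $d/\varepsilon^2$ independent samples. Theorem 4 drops independence, and it improves this order to $d/\varepsilon$ when $\rho_T=O(\varepsilon)$. Joshi et al. (2025) obtain a similar speed-up for near-optimal demonstrators in contextual bandits.

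# Appendix

**Normalization.** Except in Appendix D, we divide the rewards by $H$, so that values lie in $[0,1]$. In these units, the regret and its realized version are
$$R_T=\sum_t\big(V_1^\star-V_1^{\pi^t}\big)(s_1),\qquad\widehat R_T=\sum_{t,h}\Delta_h(s_h^t,a_h^t).$$
The symbols $\rho_T$ and $\operatorname{gap}$ keep their original units, so $R_T=T\rho_T/H$. We drop the superscript $T$ from policies and counts.

## A Concentration events

Let $\mathcal E(\delta)$ be the event that, for all $T$, all families $f$ with $|f|\le1$, and all $\lambda\in(0,1/4]$,
$$|M_T(f)|\le\lambda\Sigma_T(f)+\frac{\log(1/\delta)+HS\log(T+3)}\lambda.$$
Let $\mathcal E^{\rm reg}(\delta)$ be the event that, for all $T$ and all $\lambda\in(0,1/4]$,
$$|\widehat R_T-R_T|\le2\lambda R_T+\frac{\log((T+3)/\delta)}\lambda.$$

**Lemma 2.** *Each of these events has probability at least $1-\delta$. Moreover, $\exp(\lambda(\widehat R_t-R_t)-2\lambda^2R_t)$ is a supermartingale whenever $|\lambda|\le1/2$.*

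*Proof.* We use the filtration in which $\mathcal F_t$ contains the first $t$ episodes and the policies $\pi^1,\dots,\pi^{t+1}$.

For a fixed $f$ with $|f|\le1/2$, each term of $M_t(f)$ is centered given the preceding history and is at most $1$ in absolute value. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(M_t(f)-\Sigma_t(f))$ is a supermartingale. Each variance is a quadratic form in $f$ with trace at most $1$, so $\operatorname{tr}\Sigma_t\le Ht$. Lemma 3 below, with $N=HS$ and $g=\lambda f$, gives the claim for $\mathcal E$.

Now condition on $\mathcal F_{t-1}$. Write $X_h=\Delta_h(s_h^t,a_h^t)\ge0$ and $X=\sum_hX_h$. By telescoping, $\mathbb EX=R_t-R_{t-1}$. Given the history up to $(s_h^t,a_h^t)$, the mean of $\sum_{h'\ge h}X_{h'}$ is $V_h^\star(s_h^t)$ minus the expected remaining reward. It is therefore at most $1$. Following Khas'minskii (1959), we condition successively to remove the last factor of each product:
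$$\mathbb EX^k\le k!\,\mathbb E\sum_{h_1\le\dots\le h_k}X_{h_1}\cdots X_{h_k}\le k!\,\mathbb EX.$$
Hence $\mathbb Ee^{\lambda X}\le1+(\lambda+2\lambda^2)\mathbb EX$ for $|\lambda|\le1/2$, which proves the supermartingale property. Since $2R_t\le2t$, Lemma 3 with $N=1$ gives the claim for $\mathcal E^{\rm reg}$. ∎

### A.1 A uniform deviation inequality

The following is an instance of the method of mixtures (de la Peña et al., 2004).

**Lemma 3.** *Let $L_t$ be adapted linear forms and $\Sigma_t$ adapted positive semidefinite quadratic forms on $\mathbb R^N$, with $L_0=0$ and $\operatorname{tr}\Sigma_t\le2Nt$. Suppose that $\exp(L_t(g)-\Sigma_t(g))$ is a supermartingale for every $g\in[-\frac12,\frac12]^N$. Then with probability at least $1-\delta$, for all $t$ and all $g\in[-\frac14,\frac14]^N$,*
$$|L_t(g)|\le\Sigma_t(g)+\log(1/\delta)+N\log(t+3).$$

*Proof.* Let $Z_t$ be the integral of these supermartingales over the cube $[-\frac12,\frac12]^N$. Then $Z_0=1$, and Ville's inequality gives $\sup_tZ_t\le1/\delta$ with probability at least $1-\delta$.

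Let $\eta=(2t+4)^{-1/2}\le1/2$ and let $v$ be uniform on the cube. For $g\in[-\frac14,\frac14]^N$, the point $g+\eta v$ stays in the cube. Restricting the integral to these points and applying Jensen's inequality,
$$\log Z_t\ge N\log\eta+L_t(g)-\Sigma_t(g)-\frac{\eta^2}{12}\operatorname{tr}\Sigma_t.$$
We have $\eta^2\operatorname{tr}\Sigma_t\le N$ and $\frac12\log(2t+4)+\frac1{12}\le\log(t+3)$. Applying the result to $g$ and $-g$ concludes. ∎

## B Proofs of the results for adaptive agents

Write $\beta=\beta(T,\delta)$.

*Proof of Lemma 1.* We work on $\mathcal E(\delta/2)$ and rescale so that $b=1$. Let
$$U_h=V_h^{\widehat\pi}(\cdot\,;c),\qquad Q_h=c_h+p_hU_{h+1},\qquad C=\sum_{t,h}c_h(s_h^t,a_h^t).$$
Both $U$ and $Q$ take values in $[0,1]$.

**Step 1: Error identity.** Since $U_h=\widehat\pi_hQ_h$, identity (1) gives $\sum_tU_h(s_h^t)=\sum_tQ_h(s_h^t,a_h^t)$. The left side of (2) for $f=U$ is thus $-C$, and
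$$TU_1(s_1)-C=M_T(U).\tag{3}$$

**Step 2: Total variance of the dataset.** We control the variance through the squared values, as in Lattimore and Hutter (2012) and Zhang et al. (2021). By (2) for $f=U^2$,
$$\Sigma_T(U)\le M_T(U^2)+\sum_{t,h}\Big[U_h(s_h^t)^2-\big(p_hU_{h+1}(s_h^t,a_h^t)\big)^2\Big].$$
Jensen's inequality and (1) for $g=Q_h^2$ give $\sum_tU_h(s_h^t)^2\le\sum_tQ_h(s_h^t,a_h^t)^2$. Also, $Q_h^2-(Q_h-c_h)^2\le2c_h$. Hence
$$\Sigma_T(U)\le M_T(U^2)+2C.$$
Squaring is $2$-Lipschitz on $[0,1]$, so $\Sigma_T(U^2)\le4\Sigma_T(U)$. With $\lambda=1/8$, our event gives $M_T(U^2)\le\frac12\Sigma_T(U)+8\beta$. Therefore
$$\Sigma_T(U)\le4C+16\beta.$$

**Conclusion.** By (3) and Lemma 4(a), $(TU_1(s_1)-C)^2\le\beta(16C+64\beta)$. Lemma 4(b) finishes the proof. ∎

*Proof of Theorem 1.* We work on $\mathcal E(\delta/2)\cap\mathcal E^{\rm reg}(\delta/2)$. By backward induction,
$$V_h^{\widehat\pi}(s;\Delta)=V_h^\star(s)-V_h^{\widehat\pi}(s),\qquad Q_h^{\widehat\pi}(s,a;\Delta)=V_h^\star(s)-Q_h^{\widehat\pi}(s,a)\le1.$$
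The proof of Lemma 1 with $c=\Delta$ therefore gives
$$\Big|\sqrt{T\operatorname{gap}(\widehat\pi)/H}-\sqrt{\widehat R_T}\Big|\le4.4\sqrt\beta.$$
Lemma 4(a) with $v=2R_T+16\beta$ gives $(\widehat R_T-R_T)^2\le\beta(8R_T+64\beta)$. By Lemma 4(b),
$$\Big|\sqrt{\widehat R_T}-\sqrt{R_T}\Big|\le3.6\sqrt\beta.$$
Add the two bounds and multiply by $\sqrt{H/T}$. The second statement follows by squaring. ∎

## C Proof of the result for oblivious agents

*Proof of Theorem 2.* The episodes are independent, and neither $\bar\pi$ nor $R_T$ is random. Set $\beta=HS\ell$ and
$$\bar V=V^{\bar\pi},\qquad D=V^{\widehat\pi}-\bar V,\qquad\alpha_h(s,a)=Q_h^{\bar\pi}(s,a)-\bar V_h(s).$$
Define
$$Z_h^t(s)=\mathbf 1\{s_h^t=s\}\,\alpha_h(s,a_h^t),\qquad G_h(s)=\sum_tZ_h^t(s),\qquad\Lambda=\sum_{h,s}G_h(s).$$
Then $\mathbb EG_h(s)=\bar n_h(s)\,\bar\pi_h\alpha_h(s)=0$. Since $D_h=\widehat\pi_h(\alpha_h+p_hD_{h+1})$, identities (1) and (2) give
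$$TD_1(s_1)=\Lambda+M_T(D).\tag{4}$$

**Step 1: Local deviations.** Fix $(h,s)$ and write $Z^t=Z_h^t(s)\in[-1,1]$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives
$$\mathbb E\exp\big(\lambda(Z^t-\mathbb EZ^t)-\lambda^2(Z^t)^2\big)\le1\qquad\text{for }|\lambda|\le1/2.$$
We apply Lemma 3 with $N=1$, use $\sum_{t\le T}\mathbb EZ^t=0$, and take a union bound over $(h,s)$. With probability at least $1-\delta/5$, for all $(h,s)$ and all $|\lambda|\le1/4$,
$$|\lambda G_h(s)|\le\lambda^2\sum_tZ_h^t(s)^2+\ell.\tag{5}$$
In Steps 2 and 3 we assume (5) and $\mathcal E(\delta/5)$, whose threshold is at most $\beta$.

**Step 2: A weighted square.** The following potential is modeled on the Bellman functions used for the Carleson embedding theorem (Nazarov et al., 2001). Let $\psi(y)=1+2y-y^2$. On $[0,1]$, it is increasing, $2$-Lipschitz, and takes values in $[1,2]$. Define
$$k=\psi(\bar V),\qquad u=D/k\in[-1,1],\qquad\Phi=D^2/k=u^2k\in[0,1].$$
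Hold the data fixed, and let $\mathbb E_{h,s}$ average over $a\sim\widehat\pi_h(\cdot|s)$ and $s'\sim p_h(\cdot|s,a)$. Plain symbols are evaluated at $(h,s)$, and symbols marked $+$ at $(h+1,s')$.

Put $\xi=r_h(s,a)+\bar V^+-\bar V$. Because $\bar V^+\le\bar V+\xi\le1$,
$$k^+-k\le\psi(\bar V+\xi)-\psi(\bar V)=2(1-\bar V)\xi-\xi^2.$$
Expanding the square verifies the identity
$$\Phi^+-\Phi=2u(D^+-D)-u^2(k^+-k)+k^+(u^+-u)^2.$$
Consequently,
$$\Phi^+-\Phi\ge2u(D^+-D)-2u^2(1-\bar V)\xi+u^2\xi^2+(u^+-u)^2.\tag{6}$$
Define
$$Y=\sum_{h,s}n_h(s)\,\mathbb E_{h,s}\big[u^2\xi^2+(u^+-u)^2\big].$$
We have $n_h(s)\mathbb E_{h,s}[\xi]=G_h(s)$ and $n_h(s)\mathbb E_{h,s}[D^+-D]=-G_h(s)$. Average (6), multiply by $n_h(s)$, and sum over $(h,s)$. By (2), the left side becomes $M_T(\Phi)-T\Phi_1(s_1)$. Thus
$$Y\le M_T(\Phi)+4\sum_{h,s}|u_h(s)G_h(s)|.\tag{7}$$

**Step 3: Bounding the remainder.** By Jensen's inequality, $\sum_tZ_h^t(s)^2\le n_h(s)\mathbb E_{h,s}[\xi^2]$. Using (5) with $\lambda=u_h(s)/16$, we obtain
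$$4\sum_{h,s}|u_h(s)G_h(s)|\le Y/4+64\beta.$$

Next fix $(h,s,a)$. Let $x$ and $y$ be the norms of $u^+-u$ and $u\xi$ in $L^2(p_h(\cdot|s,a))$. Since $\psi$ is $2$-Lipschitz, the standard deviation of $uk^+$ is at most $2y$. We decompose
$$D^+=(u^+-u)k^++uk^+,\qquad\Phi^+=\big((u^+)^2-u^2\big)k^++u^2k^+.$$
The standard deviations of $D^+$ and $\Phi^+$ are therefore at most $2x+2y$ and $4x+2y$, respectively. By Cauchy–Schwarz and summation,
$$\Sigma_T(D)\le8Y,\qquad\Sigma_T(\Phi)\le20Y.$$
The event $\mathcal E(\delta/5)$ with $\lambda=1/80$ gives $M_T(\Phi)\le Y/4+80\beta$. Inserting both bounds in (7) yields $Y\le288\beta$, so $\Sigma_T(D)\le48^2\beta$. With $\lambda=1/48$, we conclude that
$$|M_T(D)|\le96\beta.\tag{8}$$

**Step 4: The leading term.** Let $\bar U=V^\star-\bar V$. Since $\alpha_h=\bar U_h-\Delta_h-p_h\bar U_{h+1}$ and $T\bar U_1(s_1)=R_T$, identity (2) gives
$$\Lambda=R_T-\widehat R_T-M_T(\bar U).$$
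On $\mathcal E^{\rm reg}(\delta/5)$, Lemma 4(a) gives $|\widehat R_T-R_T|\le\sqrt{8R_T\ell}+8\ell$.

The expected counts are $T$ times the state-action distribution of $\bar\pi$. By telescoping and Jensen's inequality under $\bar\pi$,
$$\mathbb E\Sigma_T(\bar U)\le T\,\mathbb E_{\bar\pi}\sum_h\Big[(\Delta_h+p_h\bar U_{h+1})^2-(p_h\bar U_{h+1})^2\Big](s_h,a_h)\le2R_T.$$
The variable $\Sigma_T(\bar U)$ is a sum of independent terms in $[0,H]$. Using $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E\exp(\Sigma_T(\bar U)/H)\le\exp(4R_T/H)$. Hence, except with probability $e^{-\ell}$,
$$\Sigma_T(\bar U)\le v:=4R_T+16H\ell.$$
Take the nonrandom value $\lambda=\sqrt{\ell/v}\le1/4$ and apply Markov's inequality to $\exp(\pm\lambda M_T(\bar U)-\lambda^2\Sigma_T(\bar U))$. Except with a further probability $2e^{-\ell}$, we obtain $|M_T(\bar U)|\le2\sqrt{v\ell}$. Altogether,
$$|\Lambda|\le7\sqrt{R_T\ell}+16\beta.$$

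**Conclusion.** The failure probabilities sum to at most $3\delta/5+3e^{-\ell}\le\delta$. Combining the last bound with (4) and (8), and multiplying by $H/T$, gives the first claim.

For the second claim, take $\delta=1/T$. We have $\mathbb E\Lambda=0$, and $|M_T(D)|\le2HT$ always. Thus (4) and (8) give $T|\mathbb ED_1(s_1)|\le96\beta+2H\le98\beta$. ∎

## D Proofs of the lower bounds

*Proof of Theorem 3.* Rewards are in their original units here. Let $L=\lfloor(H-2)/3\rfloor$, $K=\lfloor(S-5)/2\rfloor$, and $m=KL$. Then $L\ge H/7$ and $m\ge HS/56$.

**Step 1: The environments.** The states are $s_1$, two corridors $w_1,w_2$, two absorbing states $o,g$, and the states $(i,\pm1)$ for $i\le K$. Any remaining state is unreachable. The parameters are $\kappa\in(0,1]$, $\theta\in[0,1/2]$, and $\sigma\in\{\pm1\}^m$, whose coordinates are indexed by pairs $j=(i,l)$ with $i\le K$ and $l\le L$. As in Domingues et al. (2021), waiting lets us reuse states at different steps.

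- At step $1$, the process stays in $s_1$ with probability $\kappa$ and otherwise moves to $o$.
- At step $2$ in $s_1$, action $1$ leads to $w_1$ and all other actions lead to $w_2$.
- In a corridor, actions have no effect. The process waits until step $L+2$. For $l=1,\dots,L$, if it is still in the corridor at step $L+1+l$, it leaves with probability $1/(L+1-l)$. Thus $l$ is uniform.
- On leaving, it moves to $(i,\varsigma)$ with $i$ uniform. With $j=(i,l)$, the sign $\varsigma$ has probability $(1+\theta\varsigma\sigma_j)/2$ from $w_1$ and $1/2$ from $w_2$. We call this state at this step the *site* $(j,\varsigma)$.
- Each site is *open* or *closed*. At an open site, action $1$ leads to $o$ and the others lead to $g$. At a closed site, all actions lead to $o$.

Consider the rewards
$$r_h^{(1)}(s)=\mathbf 1\{s=w_1,\ h\le L+2\},\qquad r_h^{(2)}(s)=\mathbf 1\{s=g,\ h>H-L\}.$$
For a Markov policy, let $x$ be its probability of action $1$ in $s_1$ at step $2$. Let $y_{j,\varsigma}$ be its probability of an action other than $1$ at the site $(j,\varsigma)$. Its values for $r^{(1)}$ and $r^{(2)}$ are $\kappa Lx$ and $\kappa Lq$, where
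$$q=\frac1m\sum_{(j,\varsigma)\text{ open}}\frac{1+x\theta\varsigma\sigma_j}2\,y_{j,\varsigma}.\tag{9}$$

In Steps 2–4 we assume $\rho>0$, since their conclusions are trivial otherwise, and we set $\kappa=\rho/H$. For each of the four rewards $r^{(1)},1-r^{(1)},r^{(2)},1-r^{(2)}$, every policy then has gap at most $\kappa L\le\rho$. The agents below behave identically for all four rewards.

Fix a rule with risk $\mathcal R$ against the class of agents under consideration. Let $x,q$ refer to its output and $\bar x,\bar q$ to the average policy. Since $|z|=z_++(-z)_+$, every instance below satisfies
$$\mathbb E|x-\bar x|\le\zeta,\qquad\mathbb E|q-\bar q|\le\zeta,\qquad\text{where }\zeta=\frac{2\mathcal R}{\kappa L}.\tag{10}$$

We will use that, for $\theta\le1/2$, the Kullback–Leibler divergence between the Bernoulli laws with means $(1\pm\theta)/2$ is at most $4\theta^2$.

**Step 2: Two indistinguishable worlds.** During the first $T/2$ episodes, the agent always plays action $1$. Call these data $\mathcal D$. It then picks $z\in\{\pm1\}^m$. In the remaining episodes, it plays action $2$ at step $2$ and at the sites $(j,z_j)$, and action $1$ elsewhere. If these sites are open, then $\bar x=1/2$ and $\bar q=1/4$.

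Draw $\sigma$ uniformly. The likelihood of $\mathcal D$ factorizes over $j$. Given $\mathcal D$, the signs $\sigma_j$ are therefore independent, with means $\mu_j\in(-1,1)$. We consider two distributions over instances.

*World 0.* The vector $z$ is uniform and is drawn in advance, independently of $\sigma$. Exactly the sites $(j,z_j)$ are open.

*World 1.* All sites are open. After observing $\mathcal D$, the agent draws the coordinates of $z$ independently, with
$$\mathbb P(z_j=\varsigma\mid\mathcal D,\sigma)=\frac12\left(1+\varsigma\sigma_j\frac{1-|\mu_j|}{1+\mu_j\sigma_j}\right).$$

In World 1, the pairs $(z_j,\sigma_j)$ are independent given $\mathcal D$, with mass function
$$\tfrac14\big(1+\mu_j\sigma_j+(1-|\mu_j|)z_j\sigma_j\big).$$
Summing over $\sigma_j$ shows that $z$ is uniform and independent of $\mathcal D$, just as in World 0. However,
$$\mathbb E_0[z_j\sigma_j\mid\mathcal D,z]=z_j\mu_j,\qquad\mathbb E_1[z_j\sigma_j\mid\mathcal D,z]=z_j\mu_j+1-|\mu_j|.\tag{11}$$

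The last $T/2$ episodes avoid $w_1$ and use only action $1$ at the sites $(j,-z_j)$. Their conditional law thus depends only on $z$ and is the same in both worlds. The list of policies is also a function of $z$. Hence $(\mathcal D,z,\widetilde\pi)$ has the same law in both worlds, even if the rule is given the policies. Moreover, $\widetilde\pi$ is independent of $\sigma$ given $(\mathcal D,z)$.

**Step 3: Proof of part 3.** Set $\theta=\frac1{32}\min\{1,\sqrt{m/(\kappa T)}\}$. The quantity $\mathbb E|\mu_j|$ is the total variation distance between the laws of $\mathcal D$ given $\sigma_j=1$ and $\sigma_j=-1$. The divergence between these laws is at most $\frac T2\cdot\frac\kappa m\cdot4\theta^2$. Pinsker's inequality gives $\mathbb E|\mu_j|\le1/32$.

Write $y_j=y_{j,z_j}$. In World 1, drop from (9) the nonnegative terms of the sites $(j,-z_j)$. Then (10) and (11) give
$$2\zeta\ge\mathbb E_1q-\mathbb E_0q\ge\frac\theta{2m}\sum_j\mathbb E_0\big[xy_j(1-|\mu_j|)\big].$$
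In World 0 we have $\frac1m\sum_jy_j\ge q$. Also, by (10),
$$\mathbb E_0[xq]\ge\tfrac12\mathbb E_0q-\mathbb E_0\big|x-\tfrac12\big|\ge\tfrac18-\tfrac32\zeta.$$
Thus $2\zeta\ge\frac\theta2\big(\frac3{32}-\frac32\zeta\big)$, which implies $\zeta\ge\theta/64$. Therefore
$$\mathcal R\ge\frac{\kappa L\theta}{128}\ge c_0\min\Big\{\rho,\sqrt{\rho H^2S/T}\Big\}.$$

**Step 4: The leading term for oblivious agents.** Take $\theta=0$, all sites open, and $\eta=\frac14\min\{1,(\kappa T)^{-1/2}\}$. Consider two agents, each using one fixed policy. In $s_1$ at step $2$, they play action $1$ with probability $(1\pm\eta)/2$ and action $2$ otherwise. Elsewhere they play action $1$.

The divergence between their data is at most $4\kappa T\eta^2$, so the total variation distance is at most $1/2$. Their values of $\bar x$ differ by $\eta$. Le Cam's two-point inequality and (10) give $\zeta\ge\eta/4$, and hence
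$$\mathcal R\ge c_0\min\Big\{\rho,\sqrt{\rho H/T}\Big\}.$$

**Step 5: The second term.** This term is due to Rajaraman et al. (2020), and we repeat their argument in our construction. Take $\theta=0$, $\kappa=\min\{1,m/T\}$, and the reward $r^{(2)}$. At each site, an independent fair coin now decides whether action $1$ leads to $g$ and the others to $o$, or the reverse. At each site the agent plays whichever of actions $1$ and $2$ leads to $g$, and elsewhere it plays action $1$. It is oblivious and has zero regret.

A given site is visited with probability at most $1/(2T)$ per episode. It therefore remains unseen with probability at least $1/2$, in which case its coin is independent of the data. Every policy reaches each site with probability $\kappa/(2m)$. Hence
$$\mathcal R\ge\kappa L/4\ge c_0\min\{H,H^2S/T\}.$$

**Conclusion.** If the minimum in Step 3 or Step 4 equals $\rho$, the corresponding square root is at most $H^2S/T$ and is covered by Step 5. After decreasing $c_0$, Steps 4 and 5 thus give part 1, and Steps 3 and 5 give part 2. ∎

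The linear lower bound in Table 1 follows from part 2 with $A=2$ and one-hot features, for which $d=2S$ and $B=\sqrt d$.

## E Proof of the result for linear features

*Proof of Theorem 4.* Write $\pi=\pi^{\widehat\theta}$, $U=V^\star-V^\pi$, and $u_h=\sum_tU_h(s_h^t)$. In normalized units, $\|w_h^\pi\|\le B$.

**Step 1: Moment matching.** Comparing the objective at $\widehat\theta_h$ and at $0$ gives $\|\widehat\theta_h\|\le2BT\log A$. By stationarity,
$$\Big\|\sum_t\big[\phi_h(s_h^t,a_h^t)-\pi_h\phi_h(s_h^t)\big]\Big\|=\frac{\|\widehat\theta_h\|}{2B^2T\log A}\le\frac1B.$$
Take the inner product with $w_h^\pi$ and use $Q_h^\pi-V_h^\pi=U_h-\Delta_h-p_hU_{h+1}$. This gives
$$u_h\le1+\sum_t(\Delta_h+p_hU_{h+1})(s_h^t,a_h^t).\tag{12}$$

**Step 2: Covering.** The function $U_h$ has the form $V_h^\star-\langle\pi_h^\theta\phi_h,w\rangle$, with $\|\theta_h\|\le2BT\log A$ and $\|w\|\le B$. In supremum norm, this expression is $1$-Lipschitz in $w$. It is $B$-Lipschitz in $\theta_h$, since its gradient at each state is $-\operatorname{Cov}_{\pi_h^\theta}(\phi_h)w$.

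Cover the two balls and clip the resulting functions to $[0,1]$. We obtain a nonrandom set $\mathcal N_h$ that always contains a function within $1/T$ of $U_h$, with
$$|\mathcal N_h|\le(1+4BT)^d(1+8B^2T^2\log A)^d\le(4BT\log(2A))^{3d}.$$

Let $\lambda=\gamma/(4H)$. For a fixed $f$ with values in $[0,1]$, convexity gives $p_he^{-\lambda f}\le\exp(-\frac\lambda{1+\lambda}p_hf)$. We apply Markov's inequality to the associated supermartingale and take a union bound. With probability at least $1-\delta/2$, for all $h<H$ and all $f\in\mathcal N_{h+1}$,
$$\sum_tp_hf(s_h^t,a_h^t)\le(1+\lambda)\Big(\sum_tf(s_{h+1}^t)+\frac{\ell_d}\lambda\Big).$$

**Step 3: Recursion.** Approximating $U_{h+1}$ by an element of $\mathcal N_{h+1}$ in (12), we get
$$u_h\le\sum_t\Delta_h(s_h^t,a_h^t)+(1+\lambda)\Big(u_{h+1}+3+\frac{\ell_d}\lambda\Big).$$
This also holds for $h=H$, since $U_{H+1}=0$. Unrolling yields
$$u_1\le e^{\gamma/4}\Big(\widehat R_T+3H+\frac{4H^2\ell_d}\gamma\Big).$$
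By the supermartingale of Lemma 2 with parameter $\gamma/4$, we have $\widehat R_T\le(1+\gamma/2)R_T+4\ell_d/\gamma$ with probability at least $1-\delta/2$. Finally, $e^{\gamma/4}(1+\gamma/2)\le1+\gamma$ on $[0,1]$, and $\ell_d\ge3$. Therefore
$$u_1\le(1+\gamma)R_T+\frac{12H^2\ell_d}\gamma.$$
Multiplying by $H/T$ proves the theorem. ∎

## F An auxiliary inequality

**Lemma 4.** *Let $\beta>0$.*

*(a) If $v\ge16\beta$ and $|z|\le\lambda v+\beta/\lambda$ for all $\lambda\in(0,1/4]$, then $z^2\le4\beta v$.*

*(b) If $x,y\ge0$ and $(x-y)^2\le\beta(cy+64\beta)$, then $|\sqrt x-\sqrt y|$ is at most $3.6\sqrt\beta$ for $c=8$ and at most $4.4\sqrt\beta$ for $c=16$.*

*Proof.* For (a), take $\lambda=\sqrt{\beta/v}$.

For (b), let $w=(\sqrt x-\sqrt y)^2/\beta$, which we may assume positive. Since $(\sqrt x+\sqrt y)^2\ge\max\{y,\beta w\}$, dividing the hypothesis by $\beta(\sqrt x+\sqrt y)^2$ gives $w\le c+64/w$. Hence $w\le c/2+\sqrt{c^2/4+64}$. This is less than $3.6^2$ for $c=8$ and less than $4.4^2$ for $c=16$. ∎
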